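\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Exact and ordered confidence limits for two-stage adaptive bioequivalence trials, and the futility bounds that admit them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-stage adaptive TOST procedure each confidence limit comes from its own combination test, and the lower limit can exceed the upper one. {\O}sterdal, Raymond and Pipper excluded this under three sufficient conditions, with the variance treated as known. We show that their limits are ordered for all data and all margins if and only if $z_{1-\alpha_1}-z_{1-\alpha_0}\le 2z_{1-\alpha}$, where $\alpha_1$ and $\alpha_0$ are the efficacy and futility bounds. We then construct new limits for the same test. They are ordered, match both one-sided decisions, and have exactly the nominal coverage in finite samples with unknown variance, under any sample size rule. For the inverse normal test this is achieved for every $\alpha_0<1-\alpha_1$, provided that the squared stage 1 critical value does not exceed the degrees of freedom. The threshold is sharp: if $\alpha_0>1-\alpha_1$ and the sample size is bounded, no limits have all three properties. For any number of endpoints we obtain ordered limits that are valid in finite samples.

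\medskip\noindent\textbf{Keywords:} \emph{Adaptive design, Bioequivalence, Combination tests, Exact confidence limits, Futility bound, Unknown variance}
\end{abstract}

\section{Introduction}

Bioequivalence trials are run in two stages mainly because the variance is poorly known at the planning stage. The decision is reached by two one-sided tests (TOST) at level $\alpha$ of
$$
H_0^-:\ \theta\le-\Delta,\qquad H_0^+:\ \theta\ge\Delta,
$$
and it is reported through confidence limits $L$ and $U$. In a fixed design the usual $t$-limits have three properties. They are
\begin{itemize}
\item \emph{ordered}: $L<U$;
\item \emph{matching}: with probability one, $L\ge-\Delta$ if and only if $H_0^-$ is rejected, and $U\le\Delta$ if and only if $H_0^+$ is rejected;
\item \emph{exact}: $P(L\ge\theta)=P(U\le\theta)=\alpha$ for every $\theta$ and every variance.
\end{itemize}
Ordered and exact limits cover $\theta$ with probability exactly $1-2\alpha$.

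After an adaptive trial these properties are harder to obtain together; see \cite{robertson} for a review. Repeated confidence intervals \cite{lehmacher}, derived for the adaptive TOST in \cite{koenig}, remain valid with $t$-tests but are conservative. Limits based on the stagewise ordering \cite{tsiatis,bran02,bran09} are designed to be exact when the variance is known. {\O}sterdal, Raymond and Pipper \cite{orp} applied that ordering to each hypothesis separately, in a version of the procedure of \cite{maurer} with a binding futility bound. Their limits $l,u$ are matching, and their Proposition 1 gives $l<u$ when
\begin{equation}\label{old}
\alpha_0\le 0.5,\qquad z_{1-\alpha_1}<2z_{1-\alpha},\qquad \Delta/s_1>z_{1-\alpha_1}-z_{1-\alpha},
\end{equation}
where $s_1$ is the stage 1 standard error. With an estimated variance their coverage statement is only asymptotic. We know of no later improvement of this result. In this paper we provide:
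\begin{itemize}
\item[1)] a necessary and sufficient condition to replace (\ref{old});
\item[2)] new limits that are ordered, matching and exact in finite samples with unknown variance, also for designs in which $l$ and $u$ cross;
\item[3)] a proof that no construction can pass the threshold on the futility bound that is reached in 2).
\end{itemize}

Section \ref{tost} describes the procedure and settles 1). Section \ref{exact} contains the new limits and the impossibility result, and Section \ref{futility} translates both into conditions on the futility bound. Multiple endpoints are treated in Section \ref{multi}, and Section \ref{discuss} is a discussion. Proofs are given in the Appendix.

\section{The adaptive TOST procedure and its stagewise limits}\label{tost}

The data of stage $j=1,2$ follow a normal linear model. They yield an estimator $\hat\theta_j\sim N(\theta,\sigma^2/n_j)$ and an independent standard error $s_j$ with $\nu_jn_js_j^2/\sigma^2\sim\chi^2_{\nu_j}$. For $j=2$ this holds conditionally on the stage 1 data, of which $n_2$ may be any measurable function. A known variance is included as the case $\nu_j=\infty$, $s_j=\sigma/\sqrt{n_j}$.

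Let $F_\nu$ be the $t$ distribution function, with $F_\infty=\Phi$. Write $\nu=\nu_1$, $F=F_\nu$ and
$$
T(\delta)=\frac{\hat\theta_1-\delta}{s_1},\qquad Z(\delta)=\Phi^{-1}\Big\{F_{\nu_2}\Big(\frac{\hat\theta_2-\delta}{s_2}\Big)\Big\},\qquad W(\delta)=(T(\delta),Z(\delta)).
$$
If the trial stops at stage 1, we let $Z$ come from an imaginary second stage; nothing that is reported will depend on it. The variable $Z(\theta)$ is independent of the stage 1 data, and $W(\theta)$ has the law $\mu=t_\nu\otimes N(0,1)$. Points of the plane are written $\omega=(\tau,\zeta)$.

Let $0<\alpha_1<\alpha<\alpha_0\le1$ and $\alpha<1/2$, and put
$$
a=F^{-1}(1-\alpha_1),\qquad z=F^{-1}(1-\alpha),\qquad b=F^{-1}(1-\alpha_0)\ge-\infty .
$$
We express the combination function as a function $g(\tau,\zeta)$ whose large values are critical. It is continuous, strictly increasing in each argument, and tends to $\infty$ as $\zeta\to\infty$. For example, the maximum combination test of \cite{maurer} with weights $w,w_\star\in(0,1)$ has
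\begin{equation}\label{maxtest}
g(\tau,\zeta)=\max\{wv+\bar w\zeta,\ w_\star v+\bar w_\star\zeta\},\qquad v=\Phi^{-1}(F(\tau)),
\end{equation}
where $\bar w=\sqrt{1-w^2}$ and $\bar w_\star=\sqrt{1-w_\star^2}$. The case $w=w_\star$ is the inverse normal test. The critical region is
$$
R=\{\tau\ge a\}\cup\{\tau\ge b,\ g(\tau,\zeta)\ge c\},
$$
with $c$ chosen so that $\mu(R)=\alpha$. We assume that $R$ contains no whole line $\{\tau\}\times\mathbb R$ with $\tau<a$, so that a hypothesis is never carried to stage 2 when its rejection is already certain. This is automatic for (\ref{maxtest}).

The procedure of \cite{orp} rejects $H_0^-$ if $W(-\Delta)\in R$ and rejects $H_0^+$ if $W(\Delta)\in-R$. We call $H_0^-$ \emph{open} if $b\le T(-\Delta)<a$, and $H_0^+$ open if $b\le-T(\Delta)<a$. Stage 2 is run when at least one hypothesis is open.

The shifted overall p-value is $p_-(\delta)=1-F(T(\delta))$ if $H_0^-$ is not open, and otherwise
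\begin{equation}\label{shift}
p_-(\delta)=\mu\big(\{\tau\ge a-h\}\cup\{\tau\ge b-h,\ g(\omega)\ge g(W(\delta))\}\big),\qquad h=\frac{\delta+\Delta}{s_1}.
\end{equation}
It is nondecreasing in $\delta$. Changing the signs of $\hat\theta_1,\hat\theta_2,\delta$ in this definition gives $p_+(\delta)$. The stagewise limits are
$$
l=\inf\{\delta:p_-(\delta)\ge\alpha\},\qquad u=\sup\{\delta:p_+(\delta)\ge\alpha\}.
$$
For known variance these are the limits of \cite{orp}, up to conventions on the stopping boundaries. For finite $\nu$ they are the plug-in version. Proposition \ref{order} is proved in Appendix A.1.

\begin{prop}\label{order}
Fix $\Delta$ and $s_1$, and put $e=a+b-2\Delta/s_1$.
\begin{itemize}
\item[(i)] If $a-b\le2z$, then $l<u$ for all data.
\item[(ii)] If $a-b>2z$ and $e\notin[0,2z]$, then $l>u$ with positive probability given $s_1$.
\item[(iii)] If $e\in[0,2z]$ and $g(-\omega)=-g(\omega)$ for all $\omega$, then $l<u$ for all data.
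\end{itemize}
In particular, $l<u$ for all data and all $\Delta>0$ if and only if $a-b\le2z$.
\end{prop}

The first two conditions in (\ref{old}) read $b\ge0$ and $a<2z$, so they imply $a-b\le 2z$. The third, which asks for a large first stage, is not needed. The proof of (i) uses only that $g$ is nondecreasing. For the inverse normal test, (i)--(iii) decide the question for each single value of $\Delta/s_1$. Part (ii) always applies when $\alpha_0=1$, which accounts for the crossings seen in the simulations of \cite{orp}.

\section{Exact limits with unknown variance}\label{exact}

Two features of (\ref{shift}) have to be changed. It shifts the stopping bounds as if $s_1$ were a constant, which makes the coverage approximate. It also ranks outcomes without regard to the other hypothesis, which allows the limits to cross. We leave the test as it is and change only the limits.

Call the design \emph{separated} if
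$$
R\cap(-R)=\emptyset .
$$
This says that the two tests could not both reject if the margin were zero. It implies $|b|<a$, because for $b\le-a$ the point $(a,\zeta)$ lies in $R\cap(-R)$ when $-\zeta$ is large. The following construction is for separated designs.

\subsection{Construction}

To remove $\sigma$ when testing $\theta=\delta$, we condition on
$$
r_\delta=\{s_1^2+(\hat\theta_1-\delta)^2/\nu\}^{1/2}.
$$
Conditioning on a statistic that is sufficient under the hypothesis is the classical route to similar tests \cite{lehmann}, and it has been used for adaptive testing in \cite{timmesfeld,gutjahr}. Here the conditional tests must also be nested in $\delta$, and the lower and upper tests must not conflict.

Had $T(\delta)$ been equal to $\tau$, with the same $r_\delta$, the statistic $T(m)$ at a margin $m=\pm\Delta$ would have been
$$
t_m^\delta(\tau)=\tau+\frac{\delta-m}{r_\delta}\sqrt{1+\tau^2/\nu}.
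$$
In particular $t_m^\delta(T(\delta))=T(m)$. Let $\chi(t)$ equal $1$, $0$ or $-1$ according as $t\ge a$, $b\le t<a$ or $t<b$. The stage 1 decisions that would have been taken are recorded by the \emph{states}
$$
i^\delta(\tau)=\chi\big(t^\delta_{-\Delta}(\tau)\big),\qquad j^\delta(\tau)=-\chi\big(-t^\delta_{\Delta}(\tau)\big),\qquad |\tau|<a .
$$
For $|\tau|\ge a$ we set $i^\delta(\tau)=j^\delta(\tau)=\operatorname{sign}\tau$.

The evidence on an open hypothesis is measured by a signed distance to the boundary of $R$ or of $-R$:
$$
\xi(\omega)=\tanh\,\sup\{s:\omega-(s,s)\in R\},\qquad \xi^*(\omega)=-\xi(-\omega).
$$
Combining the two, define
$$
X^\delta(\omega)=\begin{cases}\xi(\omega),&i^\delta(\tau)=0,\\ i^\delta(\tau),&\text{otherwise,}\end{cases}
\qquad
Y^\delta(\omega)=\begin{cases}\xi^*(\omega),&j^\delta(\tau)=0,\\ j^\delta(\tau),&\text{otherwise.}\end{cases}
$$
With $(x,y)=(X^\delta(\omega),Y^\delta(\omega))$, each point is given a class and two scores:
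\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Class&Condition&$\Lambda_-^\delta(\omega)$&$\Lambda_+^\delta(\omega)$\\
\hline
$S_-$&$x\ge0,\ y>0$&$3+\min(x,y)$&$3+\min(x,y)$\\
$S_2$&$x\ge0,\ y\le0$&$1+(x+y)/2$&$-1+(x+y)/2$\\
$S_0$&$x<0,\ y>0$&$-1+(x+y)/2$&$1+(x+y)/2$\\
$S_+$&$x<0,\ y\le0$&$-3+\max(x,y)$&$-3+\max(x,y)$\\
\hline
\end{tabular}
\end{center}
Informally, the four classes speak against $H_0^-$ only, against both hypotheses, against neither, and against $H_0^+$ only. The two scores differ only in the order of the two middle classes.

Let $\succeq$ denote the lexicographic order on $\mathbb R^2$. The new p-values and limits are
\begin{align*}
Q_-(\delta)&=\mu\big\{\omega:(\Lambda^\delta_-(\omega),\tau)\succeq(\Lambda^\delta_-(W(\delta)),T(\delta))\big\},& L&=\sup\{\delta:Q_-(\delta)\le\alpha\},\\
Q_+(\delta)&=\mu\big\{\omega:(\Lambda^\delta_+(\omega),\tau)\preceq(\Lambda^\delta_+(W(\delta)),T(\delta))\big\},& U&=\inf\{\delta:Q_+(\delta)\le\alpha\}.
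\end{align*}
Each p-value is a two-dimensional integral and is monotone in $\delta$, so the limits can be found by bisection. They use neither randomization nor knowledge of the sample size rule.

\subsection{Properties}

Our main result is Proposition \ref{main}. It is proved in Appendix A.2.

\begin{prop}\label{main}
Suppose that the design is separated and $a^2\le\nu$. Then, for every $\Delta>0$ and every sample size rule, the limits $L,U$ are matching and exact, and $L<U$ for all data. Hence
$$
P_{\theta,\sigma}(L<\theta<U)=1-2\alpha\qquad\text{for all }\theta\text{ and }\sigma .
$$
Both limits lie in $[\hat\theta_1-as_1,\hat\theta_1+as_1]$. If neither hypothesis is open, they are the ordinary limits $\hat\theta_1\mp zs_1$.
\end{prop}

The condition $a^2\le\nu$ is void for known variance. It also holds whenever $\nu\ge10$ and $\alpha_1\ge0.006$. Separation is essentially necessary, as the next result shows. Its proof is in Appendix A.3.

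\begin{prop}\label{impossible}
Suppose that $\varepsilon=\mu(R\cap(-R))>0$ and that $n_2$ is bounded. Then any ordered and matching limits $L',U'$ satisfy
$$
\liminf_{\sigma\to\infty}P_{-\Delta,\sigma}(L'<-\Delta<U')\ge1-2\alpha+\varepsilon .
$$
In particular they are not exact.
\end{prop}

This includes limits that are randomized or that use the sample size rule. Only exactness has to be given up in such designs. Take the repeated limits $l'=\sup\{\delta:W(\delta)\in R\}$ and $u'=\inf\{\delta:W(\delta)\in-R\}$, read as $\hat\theta_1\mp as_1$ after a stop. They are matching and their error probabilities are at most $\alpha$. If $l'\ge u'$, they may be widened to $\min(l',-\Delta)$ and $\max(u',\Delta)$, in the spirit of \cite{hsu}, without losing either property.

\section{Choice of futility bound}\label{futility}

The conditions of Section \ref{exact} can be read off the design parameters. The proof of Proposition \ref{bounds} is in Appendix A.4.

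\begin{prop}\label{bounds}
\begin{itemize}
\item[(i)] If $\alpha\le1/4$ and $\alpha_0\le1-\alpha$, the design is separated for every $g$.
\item[(ii)] For the test (\ref{maxtest}), put $\kappa=|w\bar w_\star-\bar ww_\star|/(\bar w+\bar w_\star)$. If $c>\kappa\,\Phi^{-1}(1-\alpha_1)$ and $\alpha_0<1-\alpha_1$, the design is separated.
\item[(iii)] If $\alpha_0>1-\alpha_1$, then $\mu(R\cap(-R))>0$ for every $g$.
\end{itemize}
\end{prop}

For the inverse normal test $\kappa=0$, so (ii) asks only for a positive critical value. In general $\kappa<1$, so the condition on $c$ holds for Pocock type bounds, where $c=\Phi^{-1}(1-\alpha_1)$. For these tests, with $a^2\le\nu$ and bounded $n_2$, ordered, matching and exact limits therefore exist when $\alpha_0<1-\alpha_1$ and do not exist when $\alpha_0>1-\alpha_1$. Table \ref{tab} compares the ranges.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
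\hline
$\alpha_1$&$l<u$ by (\ref{old})&$l<u$ by Proposition \ref{order}&$L<U$ by Proposition \ref{main}\\
&($\Delta/s_1$ large enough)&(all $\Delta$)&(all $\Delta$)\\
\hline
0.03&$\alpha_0\le0.5$&$\alpha_0\le0.92$&$\alpha_0<0.97$\\
0.01&$\alpha_0\le0.5$&$\alpha_0\le0.83$&$\alpha_0<0.99$\\
0.0001&none&$\alpha_0\le0.33$&$\alpha_0<0.9999$\\
\hline
\end{tabular}
\caption{Futility bounds that guarantee ordered limits for the inverse normal test with $\alpha=0.05$ and known variance. The third column is rounded down. The last column also applies to unknown variance when $a^2\le\nu$.}\label{tab}
\end{table}

\section{Multiple endpoints}\label{multi}

Consider $K$ jointly normal endpoints with parameters $\theta^{(1)},\dots,\theta^{(K)}$ and an unknown nonsingular covariance matrix. Apply the procedure to each endpoint, and run stage 2 if any hypothesis is open. The size $n_2$ may depend on all endpoints. Bioequivalence is declared when all $2K$ hypotheses are rejected, following the intersection-union principle \cite{berger}. Let $L^{min}=\min_kL^{(k)}$ and $U^{max}=\max_kU^{(k)}$. Appendix A.5 derives the following from Proposition \ref{main}.

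\begin{prop}\label{several}
Under the assumptions of Proposition \ref{main}, $L^{min}<U^{max}$ for all data, and
$$
P\big(L^{min}\ge\min_k\theta^{(k)}\big)\le\alpha,\qquad P\big(U^{max}\le\max_k\theta^{(k)}\big)\le\alpha .
$$
With probability one, bioequivalence is declared if and only if $[L^{min},U^{max}]\subseteq[-\Delta,\Delta]$.
\end{prop}

The corresponding results of \cite{orp} treat two endpoints, restrict the ratio of the standard errors, and give asymptotic validity. They concern a different test, which at each stage uses the endpoint with the most extreme estimate. We do not adopt it because its level is not controlled uniformly.

To see this, take independent endpoints with known stage 1 standard errors $\eta$ and $\eta^3$, and let $\theta^{(1)}=-\Delta$ and $\theta^{(2)}=-\Delta+\eta^2$. As $\eta\to0$, the second estimate is the smaller one with probability tending to $1/2$. Its statistic against $H_0^-$ tends to infinity, as do both statistics against $H_0^+$. That test thus declares bioequivalence at stage 1 with limiting probability at least $1/2$. This does not contradict the result of \cite{orp}, which is for fixed parameters.

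\section{Discussion}\label{discuss}

The binding futility bound was identified in \cite{orp} as the price of sensible confidence limits. Our results determine that price. Some binding bound is unavoidable if the limits are to be ordered, matching and exact for all variances. A very weak one suffices: at $\alpha=0.05$, the bound $\alpha_0=0.95$ gives a separated design for every combination function. Since the test is unchanged, the new limits have no effect on power or on sample size re-estimation.

Proposition \ref{impossible} concerns exactness for large $\sigma$. The excess $\varepsilon$ may be very small, so it does not rule out nearly exact limits without a futility bound. Two cases are left undecided: designs with $a^2>\nu$, and designs in which $R$ and $-R$ meet in a nonempty null set, such as the inverse normal test with $\alpha_0=1-\alpha_1$. We also make no claim that $L,U$ have optimal width, and we have not compared widths by simulation.

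\section*{Appendix}

Below, \emph{symmetry} refers to changing the signs of $\hat\theta_1,\hat\theta_2,\delta$ and $\omega$. This interchanges the two hypotheses and the two p-values, and it replaces $(X,Y)$ by $(-Y,-X)$.

\subsection*{A.1.\enspace Proof of Proposition \ref{order}}

Write $F[J]$ for the $F$-probability of an interval $J$. The density of $F$ is symmetric and strictly unimodal. So an interval of length at most $2z$ has probability at most $1-2\alpha$, with equality only if its endpoints are $\pm z$. If $J_1,J_2$ are two such intervals with disjoint interiors and $0<\gamma<1$, it follows that
\begin{equation}\label{window}
1-\gamma F[J_1]-(1-\gamma)F[J_2]>2\alpha .
\end{equation}
Throughout, $\gamma=\Phi(Z(\delta))$, $T=T(\delta)$ and $t=T(-\Delta)=T+h$.

\medskip\noindent\emph{Part (i).} Let $e_-=a-T(-\Delta)$ if $H_0^-$ is open and $e_-=0$ otherwise. Let $e_+=a+T(\Delta)$ if $H_0^+$ is open and $e_+=0$ otherwise. Put $J_1=[T,T+e_-]$ and $J_2=[T-e_+,T]$.

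If $H_0^-$ is open, the set in (\ref{shift}) contains both $\{\tau\ge T+e_-\}$ and $\{\tau\ge T,\ \zeta\ge Z(\delta)\}$. By this and symmetry, whichever hypotheses are open,
\begin{equation}\label{minor}
p_-(\delta)\ge1-F(T)-\gamma F[J_1],\qquad p_+(\delta)\ge F(T)-(1-\gamma)F[J_2].
\end{equation}
The right-hand sides are continuous in $\delta$. They tend to one as $\delta\to\infty$ and $\delta\to-\infty$, respectively, so $l<\infty$ and $u>-\infty$.

Suppose that $u\le l$ and take a real $\delta_0\in[u,l]$. Then $p_-<\alpha$ to the left of $\delta_0$ and $p_+<\alpha$ to the right of it. Hence both right-hand sides of (\ref{minor}) are at most $\alpha$ at $\delta_0$. This contradicts (\ref{window}) whenever $e_-,e_+\le2z$. Since $e_\pm\le a-b$, part (i) follows.

\medskip\noindent\emph{Part (ii).} Put $d=\Delta/s_1$, so that $-T(\Delta)=2d-t$. If $e<0$, take $t$ in the nonempty interval $(b,\min\{a-2z,2d-a\})$. If $e>2z$, take $t$ in the nonempty interval $(\max\{b,2d-b\},a-2z)$. In both cases $H_0^-$ is open and $H_0^+$ is not, so $u=\hat\theta_1+zs_1$.

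At $\delta=u$ we have $a-h=a-t-z>z$. Hence $1-F(a-h)<\alpha$ for some $\delta>u$. For this $\delta$,
$$
p_-(\delta)\le1-F(a-h)+\mu\{g\ge g(W(\delta))\}<\alpha
$$
once $Z(\delta)$ is large enough, and then $l\ge\delta>u$. These outcomes have positive probability. As $e<0$ for large $\Delta$, the last assertion of the proposition follows as well.

\medskip\noindent\emph{Part (iii).} Now $H_0^-$ is open for $t\in[b,a)$ and $H_0^+$ is open for $t\in(b-e,a-e]$. If at most one is open, then $e_\pm\le e\le2z$ and the proof of (i) applies.

Suppose both are open, so that $b-h\le T\le a-e-h$. Let $k(\tau)$ be the probability that $g(\tau,\zeta)\ge g(W(\delta))$ for a standard normal $\zeta$. The function $k$ is nondecreasing and $k(T)=1-\gamma$. Since $g$ is odd,
$$
p_-(\delta)=1-F(a-h)+\int_{b-h}^{a-h}k\,dF,\qquad p_+(\delta)=F(b-e-h)+\int_{b-e-h}^{a-e-h}(1-k)\,dF .
$$
With $J_1=[a-e-h,a-h]$ and $J_2=[b-e-h,b-h]$ we obtain
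$$
p_-(\delta)+p_+(\delta)=1-\int_{J_1}(1-k)\,dF-\int_{J_2}k\,dF\ge1-\gamma F[J_1]-(1-\gamma)F[J_2]>2\alpha .
$$
The functions $p_\pm$ are continuous, because the level sets of $g$ are $\mu$-null. As in (i), this excludes $u\le l$. \hfill$\square$

\subsection*{A.2.\enspace Proof of Proposition \ref{main}}

We first record some properties of $\xi$. The set $R$ is closed, it is preserved when a coordinate is increased, and it lies between $\{\tau\ge a\}$ and $\{\tau\ge b\}$. So $D(\omega)=\sup\{s:\omega-(s,s)\in R\}$ is finite, is attained, and is nondecreasing in each coordinate. It satisfies $D(\omega+(s,s))=D(\omega)+s$, and is therefore Lipschitz. The point $\omega-(D(\omega),D(\omega))$ lies in $R$, so by separation its negative does not. This gives $D(-\omega)+D(\omega)<0$.

Consequently $\xi$ and $\xi^*$ are continuous, take values in $(-1,1)$, are nondecreasing in each coordinate, and increase strictly when both coordinates do. Moreover
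\begin{equation}\label{xi}
\{\xi\ge0\}=R,\qquad\{\xi^*\le0\}=-R,\qquad\xi<\xi^* .
\end{equation}
Both scores are nondecreasing functions of $x$ and of $y$. This is clear within each class, and it holds across classes because $|x+y|\le1$ on $S_0\cup S_2$.

Let $I=(\hat\theta_1-as_1,\hat\theta_1+as_1)=\{\delta:|T(\delta)|<a\}$. We need two lemmas.

\begin{lemma}\label{mono}
The states $i^\delta(\tau)$ and $j^\delta(\tau)$ are nondecreasing in $\tau\in\mathbb R$ and in $\delta\in I$. For any $\delta_0$ and all but finitely many $\tau$, they are constant for $\delta$ in a neighbourhood of $\delta_0$.
\end{lemma}

\begin{proof}
It suffices to consider $|\tau|<a$. The case $\nu=\infty$ is immediate, so let $\nu<\infty$. Fix $m=\pm\Delta$, and write $T=T(\delta)$ and
$$
t=t_m^\delta(\tau)=\tau+\rho\sqrt{\nu+\tau^2},\qquad\rho=\frac{T(m)-T}{\sqrt{\nu+T^2}} .
$$
Since $|b|<a$, the state is a nondecreasing function of $t$ truncated to $[-a,a]$. If a smooth function on an interval has a positive derivative wherever its value is in $(-a,a)$, its truncation is nondecreasing. So it is enough to show that both partial derivatives of $t$ are positive where $|t|<a$. We have
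$$
\frac{\partial t}{\partial\tau}=\frac{\nu+\tau t}{\nu+\tau^2},\qquad\frac{\partial\rho}{\partial\delta}=\frac{\nu+T\,T(m)}{s_1(\nu+T^2)^{3/2}} .
$$
The first is positive because $|\tau t|<a^2\le\nu$. Suppose that the second is not positive at some $\delta\in I$. Then $T\,T(m)\le-\nu$, so $|T(m)-T|\ge(\nu+T^2)/|T|$ and
$$
\rho^2\ge1+\nu/T^2>1+\nu/a^2\ge1+a^2/\nu .
$$
The Cauchy--Schwarz inequality gives
$$
|\tau|+a\le\sqrt{\tau^2+\nu}\,\sqrt{1+a^2/\nu}<|\rho|\sqrt{\nu+\tau^2},
$$
so $|t|>a$. This proves the monotonicity.

Finally, $t^{\delta_0}_m$ is strictly convex, strictly concave or the identity, so it takes each of the values $\pm a,\pm b$ at most twice. The last claim follows from the continuity of $t$ in $\delta$.
\end{proof}

\begin{lemma}\label{mass}
For no $\delta$ do the classes satisfy all of $\mu(S_-)\le\alpha$, $\mu(S_+)\le\alpha$ and $\mu(S_-\cup S_2\cup S_+)\le2\alpha$.
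\end{lemma}

\begin{proof}
For $a'\in(|b|,a)$ let $G=\{a'<\tau<a\}\setminus R$. This set is open, and it is nonempty by our assumption on $R$, so $\mu(G)>0$. The four sets $R,G,-R,-G$ are pairwise disjoint.

If $\delta\le-\Delta$, then $t^\delta_{-\Delta}(\tau)\le\tau$, and (\ref{xi}) gives $\{X^\delta\ge0\}\subseteq R$. If $\delta>-\Delta$, then $t^\delta_{-\Delta}(\tau)\ge\tau+(\delta+\Delta)/r_\delta$, so $\{X^\delta\ge0\}\supseteq R\cup G$ for $a'$ close to $a$. By symmetry, $\{Y^\delta\le0\}\subseteq-R$ for $\delta\ge\Delta$, and $\{Y^\delta\le0\}\supseteq(-R)\cup(-G)$ for $\delta<\Delta$ and $a'$ close to $a$.

Hence $S_-\supseteq R\cup G$ if $\delta\ge\Delta$, and $S_+\supseteq(-R)\cup(-G)$ if $\delta\le-\Delta$. If $|\delta|<\Delta$, then $S_-\cup S_2\cup S_+\supseteq R\cup G\cup(-R)$. In each case one of the three inequalities fails.
\end{proof}

Write $x(\delta)=X^\delta(W(\delta))$ and $y(\delta)=Y^\delta(W(\delta))$ for the observed values. For $\delta\in I$ the states at $T(\delta)$ are the actual stage 1 decisions. On $I$, therefore, $x(\delta)$ is a constant $\pm1$ if $H_0^-$ is not open. If $H_0^-$ is open, $x(\delta)=\xi(W(\delta))$ is continuous and strictly decreasing. The same holds for $y$, with $H_0^+$ and $\xi^*$.

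\medskip\noindent\emph{Step 1: stopping at stage 1.} Suppose that both states at $T(\delta)$ are nonzero. By Lemma \ref{mono}, a point with $\tau>T(\delta)$ has $X^\delta\ge x(\delta)$ and $Y^\delta\ge y(\delta)$. The reverse inequalities hold if $\tau<T(\delta)$. Thus
\begin{equation}\label{plain}
Q_-(\delta)=1-F(T(\delta)),\qquad Q_+(\delta)=F(T(\delta)).
\end{equation}
This applies to every $\delta\notin I$. If neither hypothesis is open it applies to all $\delta$, and the limits are $\hat\theta_1\mp zs_1$.

\medskip\noindent\emph{Step 2: monotonicity.} As $\delta$ increases in $I$, the score $\Lambda_-^\delta(\omega)$ of a fixed point does not decrease, by Lemma \ref{mono}. The observed score and $T(\delta)$ do not increase. So the set defining $Q_-(\delta)$ grows. It contains $\{\tau\ge a\}$ and is disjoint from $\{\tau\le-a\}$, so $\alpha_1\le Q_-\le1-\alpha_1$ on $I$. Together with (\ref{plain}), this shows that $Q_-$ is nondecreasing on $\mathbb R$ and that $L\in\bar I$. By symmetry $Q_+$ is nonincreasing and $U\in\bar I$.

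\medskip\noindent\emph{Step 3: exactness.} Let $\theta=\delta$. By the spherical symmetry of the normal law, $T(\delta)$ is independent of $r_\delta$. So $W(\delta)$ has law $\mu$ given $r_\delta$. The function $\Lambda_-^\delta$ depends on the data only through $r_\delta$. Apply the probability integral transform to $\Lambda_-^\delta$ and, on each of its atoms, to the continuously distributed $\tau$. This shows that $Q_-(\delta)$ is uniform on $(0,1)$ given $r_\delta$, and hence unconditionally.

Now fix $\theta$ and $\sigma$. For $\delta<\theta$, Step 2 gives
$$
\{Q_-(\theta)\le\alpha\}\subseteq\{L\ge\theta\}\subseteq\{Q_-(\delta)\le\alpha\}.
$$
The first event has probability $\alpha$ under $\theta$, and the last has probability $\alpha$ under $\delta$. For any sample size rule, the likelihood of the data is positive and continuous in $\theta$. By Scheff\'e's lemma, $P_{\delta,\sigma}\to P_{\theta,\sigma}$ in total variation as $\delta\uparrow\theta$. Hence $P_{\theta,\sigma}(L\ge\theta)=\alpha$. The claim for $U$ follows by symmetry.

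\medskip\noindent\emph{Step 4: matching.} At $\delta=-\Delta$ we have $t^\delta_{-\Delta}(\tau)=\tau$, so $\{\Lambda_-^\delta>0\}=\{X^\delta\ge0\}=R$. If $H_0^-$ is rejected, then $Q_-(-\Delta)\le\mu(R)=\alpha$, and so $L\ge-\Delta$. The events $\{H_0^-\text{ rejected}\}$ and $\{L\ge-\Delta\}$ both have probability $\alpha$ when $\theta=-\Delta$, so they differ by a null set. The laws of the data are mutually absolutely continuous, so this set is null for all parameters. Symmetry gives the claim for $U$.

\medskip\noindent\emph{Step 5: ordering.} By Step 1 we may assume that some hypothesis is open. Suppose that $U\le L$, and take $\delta_0\in[U,L]\subseteq\bar I$. Then
\begin{equation}\label{contra}
Q_-(\delta)\le\alpha\ \text{ for }\delta<\delta_0,\qquad Q_+(\delta)\le\alpha\ \text{ for }\delta>\delta_0 .
\end{equation}

We first exclude the endpoints of $I$. By symmetry it is enough to treat $T(\delta_0)=a$. Then $W(\delta_0)\in R$, so $0\le\xi(W(\delta_0))<\xi^*(W(\delta_0))$. Consider the open set
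$$
O=\{\omega:\tau<a,\ \xi(\omega)<0,\ \xi^*(\omega)<\xi^*(W(\delta_0))\}.
$$
It contains the closed set $-R$ by (\ref{xi}). As the plane is connected, the open set $O\setminus(-R)$ is nonempty, so $\mu(O)>\alpha$. For $\omega\in O$ and $\delta$ slightly above $\delta_0$, each of $\tau,\xi,\xi^*$ is smaller at $\omega$ than at $W(\delta)$. By Lemma \ref{mono}, $\omega$ is then counted in $Q_+(\delta)$. Fatou's lemma and (\ref{contra}) give $\mu(O)\le\alpha$, a contradiction.

So $\delta_0\in I$. Put $(x_0,y_0)=(x(\delta_0),y(\delta_0))$; at least one coordinate lies in $(-1,1)$. Define the monotone limits
$$
\lambda_-=\lim_{\delta\uparrow\delta_0}\Lambda^\delta_-(W(\delta)),\qquad\lambda_+=\lim_{\delta\downarrow\delta_0}\Lambda^\delta_+(W(\delta)),
$$
and the sets $A_-=\{\Lambda_-^{\delta_0}>\lambda_-\}$ and $A_+=\{\Lambda_+^{\delta_0}<\lambda_+\}$. By the last part of Lemma \ref{mono}, the scores of almost every point are constant for $\delta$ near $\delta_0$. Fatou's lemma and (\ref{contra}) therefore give
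\begin{equation}\label{small}
\mu(A_-)\le\alpha,\qquad\mu(A_+)\le\alpha .
\end{equation}

From now on, classes and scores are taken at $\delta_0$. The states divide the plane into finitely many vertical strips. In a strip with both states nonzero, the scores belong to $\{\pm1,\pm4\}$. In any other strip they increase strictly along lines of slope one. So every level set of a score at a value outside $\{\pm1,\pm4\}$ is $\mu$-null. The inclusions below are meant up to null sets.

\smallskip\noindent Scenario 1: $x_0y_0>0$. By symmetry let both be positive. Then $\lambda_-=\lambda_+=3+\min(x_0,y_0)\in(3,4)$. The two scores agree on $S_-$ and are below $3$ elsewhere. So $A_-\cup A_+$ is the whole plane, which contradicts (\ref{small}) because $\alpha<1/2$.

\smallskip\noindent Scenario 2: $x_0y_0\le0$. Then $\lambda_-\le3$ and $\lambda_+\ge-3$, so $S_-\subseteq A_-$ and $S_+\subseteq A_+$. We show that also $S_2\subseteq A_-\cup A_+$.
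\begin{itemize}
\item If $x_0<0$, then $\lambda_-<0$ and $S_2\subseteq A_-$.
\item If $y_0>0$, then $\lambda_+>0$ and $S_2\subseteq A_+$.
\item Otherwise $x_0\ge0\ge y_0$. Since $\xi<\xi^*$, the hypotheses are not both open. By symmetry let $x_0=1$ and $-1<y_0\le0$. Put $m_0=(1+y_0)/2\in(0,1/2]$, so that $\lambda_+=-1+m_0$. Then $A_+$ contains the part of $S_2$ where $(x+y)/2<m_0$. If $y_0=0$, this is all of $S_2$. If $y_0<0$, then $\lambda_-=1+m_0$, and $A_-$ contains the part of $S_2$ where $(x+y)/2>m_0$.
\end{itemize}
By (\ref{small}), all three inequalities of Lemma \ref{mass} now hold at $\delta_0$. This contradiction shows that $L<U$. \hfill$\square$

\subsection*{A.3.\enspace Proof of Proposition \ref{impossible}}

Let $\theta=-\Delta$, so that $W(-\Delta)$ has law $\mu$ for every $\sigma$. Matching gives $P(L'\ge-\Delta)=\alpha$. If $U'\le-\Delta$, then $U'\le\Delta$ and, by the ordering, $L'<-\Delta$. Hence
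$$
P(U'\le-\Delta)\le P\{W(\Delta)\in-R,\ W(-\Delta)\notin R\}.
$$
We have $T(-\Delta)-T(\Delta)=2\Delta/s_1$. All $t$ densities are bounded by one, so
$$
0\le\Phi(Z(-\Delta))-\Phi(Z(\Delta))\le2\Delta/s_2 .
$$
As $n_2$ is bounded, $s_1$ and $s_2$ tend to infinity in probability when $\sigma\to\infty$. Thus $W(\Delta)-W(-\Delta)\to0$ in probability. The boundary of $-R$ meets each line of slope one at most once, so it is $\mu$-null. The upper bound for $P(U'\le-\Delta)$ therefore tends to $\mu((-R)\setminus R)=\alpha-\varepsilon$, and the result follows. \hfill$\square$

\subsection*{A.4.\enspace Proof of Proposition \ref{bounds}}

For (i) and (ii), suppose that $\omega=(\tau,\zeta)$ and $-\omega$ both lie in $R$. We may take $\tau\ge0$, and then $\tau\le-b$.

\medskip\noindent\emph{Part (i).} Here $-b\le z$, so $\pi=1-F(\tau)\in[\alpha,1/2]$. Put $\gamma=\Phi(\zeta)$. The set $R$ contains the upper right quadrants with corners $\omega$ and $-\omega$. If $\gamma\ge1/2$, the second quadrant has mass $(1-\pi)\gamma\ge1/4\ge\alpha$. If $\gamma<1/2$, their union has mass
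$$
\pi(1-\gamma)+(1-2\pi)\gamma\ge\min\{\pi,(1-\pi)/2\}\ge\alpha .
$$
In addition $R$ contains $[a,\infty)\times(-\infty,-|\zeta|)$, which meets neither quadrant. So $\mu(R)>\alpha$, a contradiction.

\medskip\noindent\emph{Part (ii).} Here $\tau\le-b<a$, so $g(\omega)\ge c$ and $g(-\omega)\ge c$. As $c>0$, one of the two linear forms in (\ref{maxtest}) is at least $c$ and the other is at most $-c$. Eliminating $\zeta$ gives $\kappa|v|\ge c$. Since $|v|<\Phi^{-1}(1-\alpha_1)$, this contradicts the assumption on $c$.

\medskip\noindent\emph{Part (iii).} Here $a<-b$. For each $\tau\in(a,-b)$, both $(\tau,\zeta)$ and $(-\tau,-\zeta)$ lie in $R$ once $-\zeta$ is large enough. These points have positive mass. \hfill$\square$

\subsection*{A.5.\enspace Proof of Proposition \ref{several}}

Appendix A.2 used only two facts about the sample size rule: $Z(\theta)$ is standard normal and independent of the stage 1 data, and the likelihood is positive and continuous in $\theta$. Both remain true for each endpoint when $n_2$ depends on all endpoints. So Proposition \ref{main} applies to each pair $L^{(k)},U^{(k)}$.

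It follows that $L^{min}\le L^{(1)}<U^{(1)}\le U^{max}$. If $k$ minimizes $\theta^{(k)}$, then
$$
P(L^{min}\ge\theta^{(k)})\le P(L^{(k)}\ge\theta^{(k)})=\alpha,
$$
and likewise for $U^{max}$. The last claim holds because every pair is matching. \hfill$\square$

\end{document}
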